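# THE ADMISSIBLE PLANNING HORIZON IN EMPIRICAL APPROXIMATION OF AVERAGE MARKOV CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

We consider average cost control with a bounded cost and finitely many actions, when the noise distribution is replaced by the empirical distribution of $n$ observations. Communication and domination conditions are imposed on the original process only. We prove that the empirical discount optimal policy with horizon $(1-\alpha)^{-1}=n^{\gamma}$ is asymptotically average optimal for every $0<\gamma<1$. For $\gamma=1/2$ its expected stability index is $O(n^{-1/2})$, up to a logarithm, in any dimension. The exponent 1 cannot be increased. In a model with a Borel drift whose true states are i.i.d., the policy given by the empirical average cost optimality equation is the worst possible one, on an event whose probability tends to $1/2$. The same holds for every horizon of at least $5n$.

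*Keywords:* discrete-time Markov control processes, average criterion, stability index, empirical distribution, vanishing discount

*Classification:* 90C40, 93E20

## 1. SETTING OF THE PROBLEM

Consider the Markov control process

$$x_t=F(x_{t-1},a_t,\xi_t),\qquad t=1,2,\dots, \tag{1.1}$$

on a Borel space $X$. The disturbances $\xi_t$ are i.i.d. with distribution $\mu$ on a Borel space $S$. Except in Corollary 2, the action set $A$ has $N\ge2$ elements. Put $\mathbb K:=X\times A$. The map $F$ and the *one-step cost* $c:\mathbb K\to[0,1]$ are Borel, and $p(\cdot|k)$ is the distribution of $F(k,\xi_1)$.

The *average cost* of a policy $\pi$ and the *stability index* of a stationary policy $f$ are

$$J(x,\pi):=\limsup_{m\to\infty}\frac1m\sum_{t=1}^mE_x^\pi c(x_{t-1},a_t),\qquad \Delta(f):=\sup_{x\in X}\Big[J(x,f)-\inf_\pi J(x,\pi)\Big].$$

Suppose that $\mu$ is known only through i.i.d. observations $\eta_1,\dots,\eta_n$, independent of $\{\xi_t\}$. Replacing $\mu$ in (1.1) by $\widehat\mu_n:=\frac1n\sum_i\delta_{\eta_i}$ gives the *empirical process*. For $v$ in the space $\mathbb B$ of bounded Borel functions on $X$, write

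$$Pv(k):=\int v[F(k,s)]\,\mu(ds),\qquad \widehat Pv(k):=\frac1n\sum_{i=1}^nv[F(k,\eta_i)],$$

$$T_\alpha v(x):=\min_a\{c+\alpha Pv\}(x,a),\qquad \widehat T_\alpha v(x):=\min_a\{c+\alpha\widehat Pv\}(x,a),\qquad T:=T_1.$$

There are two standard ways to obtain a policy from the empirical process. One takes a minimizer in the average cost optimality equation

$$\widehat J+\widehat h=\widehat T_1\widehat h,\qquad \widehat J\in\mathbb R,\quad \widehat h\in\mathbb B. \tag{1.2}$$

The other fixes $\alpha\in(0,1)$ and takes a minimizer $\widehat f_\alpha$, measurable in the state and the data, in the discounted equation

$$\widehat V=\widehat T_\alpha\widehat V. \tag{1.3}$$

We call $\tau:=(1-\alpha)^{-1}$ the *planning horizon*. In both cases the policy is judged by its average cost in the original process (1.1).

Continuing [7], Martínez Sánchez and Zaitseva [12] bounded the stability index by a multiple of the Prokhorov distance between $\mu$ and its approximation. For $S=\mathbb R^m$ they deduced that the policy from (1.2) attains every polynomial rate slower than $n^{-1/\max(2,m)}$. Their theorem requires the ergodicity condition

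$$\sup_{k,k'\in\mathbb K}\|p(\cdot|k)-p(\cdot|k')\|\le2\lambda,\qquad \lambda<1, \tag{1.4}$$

where $\|\cdot\|$ is the total variation norm, for *both* processes.

The empirical process usually violates (1.4). For instance, let $F(k,s)=H(k)+s$ with Gaussian noise, and let $H(k)\ne H(k')$. Then the empirical transition probabilities at $k$ and $k'$ are almost surely mutually singular. The average cost results of [10, 16] likewise use ergodicity, minorization or uniform Lipschitz properties of the approximating model.

Slowly vanishing discounts are a known way to use empirical distributions in average cost problems [13], and a short horizon is known to reduce overfitting [9]. Direct perturbation of (1.3) multiplies an error of order at least $n^{-1/2}$ by $\tau$, so it covers only $\tau=o(\sqrt n)$. Bounds free of the state space go back to [11], with a sample size that is a higher power of $\tau$. Sharp results for the plug-in policy are available when $X$ is finite and every state-action pair has its own independent sample [17]. Here $X$ is arbitrary, and the same observations are reused at all states and times.

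The purpose of this paper is to find how long the horizon may be when nothing is assumed about the empirical process. Under the two assumptions below, the answer is $n$, up to logarithmic factors.

## 2. ASSUMPTIONS AND THE RESULTS

Let $\|v\|_{sp}:=\sup v-\inf v$. Both assumptions concern only the original process.

**Assumption 2.1.** (*Communication*) There is $D\ge1$ such that
$$\|v\|_{sp}\le D\,(1+\|Tv-v\|_{sp}),\qquad v\in\mathbb B.$$

**Assumption 2.2.** (*Domination*) There are a probability $\nu$ on $X$, a number $M\ge1$ and an integer $r\ge1$ such that
$$Pv(k)\le M\|v\|_{L^r(\nu)},\qquad k\in\mathbb K,\quad 0\le v\in\mathbb B.$$

Assumption 2.2 holds with $r=1$ if the transition densities with respect to $\nu$ are uniformly bounded. The next statement relates both assumptions to those of [12]. Its part (c) follows the finite-state arguments of [1, 2].

**Proposition 1.**

(a) Condition (1.4) implies Assumption 2.1 with $D=(1-\lambda)^{-1}$.

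(b) If $\mathbb K$ is a bounded subset of $\mathbb R^d$ and $k\mapsto p(\cdot|k)$ is Lipschitz in total variation, then Assumption 2.2 holds with $r=d+3$.

(c) Let $X$ be a compact metric space, and let $p(\cdot|x,a)$ be continuous in $x$ in total variation. Then the following are equivalent:

- (i) Assumption 2.1 holds.
- (ii) For every continuous cost, $\inf_\pi J(x,\pi)$ does not depend on $x$.
- (iii) There are no disjoint nonempty closed sets $X_0,X_1$ with $\max_ap(X_0|x,a)=1$ on $X_0$ and $\min_ap(X_1|x,a)=1$ on $X_1$.

Below, $E\Delta$ is the expectation over the observations, taken as an outer expectation if necessary.

**Theorem 1.** Let Assumptions 2.1 and 2.2 hold, let $n\ge3$, and suppose that $R:=n/(\tau\log n)\ge2$. Then

$$E\Delta(\widehat f_\alpha)\le K\Lambda\,\frac{\log n}{\log R}\left(\frac1\tau+\frac\tau n\right), \tag{2.1}$$

where $K$ depends only on $D,M,r$, and $\Lambda=\log n\,\log N$. If $r\le2$, then (2.1) also holds with $\Lambda=\sqrt N$.

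No continuity of $F$ or $c$ is required, and no moment or dimension of $\mu$ enters the bound.

**Corollary 1.** Under Assumptions 2.1 and 2.2, if $\tau=n^\gamma$ with $0<\gamma<1$, then
$$E\Delta(\widehat f_\alpha)=O\big(n^{-\min(\gamma,1-\gamma)}\log n\big).$$
If $r\le2$, the logarithm can be dropped, and $E\Delta(\widehat f_\alpha)\to0$ whenever $\tau\to\infty$ and $\tau=o(n/\log n)$.

**Corollary 2.** Let $X$ and $A$ be bounded Borel subsets of Euclidean spaces, with $A$ possibly infinite. Suppose that $p$ satisfies (1.4) and is Lipschitz in total variation, and that $c$ is Lipschitz. Compute $\widehat f_\alpha$ with $\tau=\sqrt n$ and with actions restricted to a smallest $1/n$-net of $A$. Then $E\Delta(\widehat f_\alpha)=O(n^{-1/2}\log^2n)$, for any noise space $S$.

The second theorem shows that longer horizons can fail completely.

**Theorem 2.** Let $X=\mathbb R^2/\mathbb Z^2$, with points $x=(x',x'')$, and let $A=\{0,1,2\}$. Let $\mu$ be uniform on $[0,1)^2$ and
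$$c(x,a)=\tfrac13\big(1+\cos2\pi x'+1_{\{a=2\}}\big).$$
There is a Borel map $H:\mathbb K\to X$, independent of $n$, such that for $F(k,s)=H(k)+s$ the following hold on an event whose probability tends to $1/2$.

(a) Equation (1.2) is solvable. For every solution, every minimizing policy $f$ has $\Delta(f)=1/3$.

(b) $\Delta(\widehat f_\alpha)=1/3$ for every $\alpha$ with $\tau\ge5n$.

In this model $1/3$ is the largest possible value of $\Delta$.

**Remark 1.** In Theorem 2 the true states $x_1,x_2,\dots$ are i.i.d. uniform under every policy. Thus $\lambda=0$ and $D=M=r=1$. All hypotheses of [12] hold except (1.4) for the empirical process. Hence that hypothesis cannot be removed from [12, Corollary 1]. On the other hand, Theorem 1 does not require (1.4) for either process.

**Remark 2.** For $r\le2$ the two theorems leave open the horizons between $n/\log n$ and $n$. The constant $K$ is large and has not been optimized. The drift in Theorem 2 is discontinuous, which the hypotheses of [12] permit. Example 3 shows that pathwise Lipschitz bounds do not give a uniform rate for (1.2) either. We do not know whether (1.2) is consistent for each fixed Lipschitz drift with additive Gaussian noise.

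## 3. SOME EXAMPLES

**Example 1.** (Nonlinear autoregression, cf. [12]) Let
$$x_t=H(x_{t-1},a_t)+G(x_{t-1})\xi_t$$
in $\mathbb R^m$, with nondegenerate Gaussian noise and finite $A$. Let $H$ be bounded and Borel, and let $G$ be a Borel function lying between two positive constants. The transition densities have a common positive lower bound on the unit ball and a common integrable majorant. So (1.4) holds, and Assumption 2.2 holds with $r=1$. With $\tau=\sqrt n$ we get $E\Delta(\widehat f_\alpha)=O(n^{-1/2})$ for every $m$.

**Example 2.** (A walk on the circle that is not ergodic) Let $x_t=x_{t-1}+a_t+\xi_t \pmod 1$, with $a_t=\pm0.1$ and $\xi_t$ uniform on $[-0.05,0.05]$. Steering towards the nearer of two antipodal points produces two disjoint invariant arcs. However, the only nonempty closed set invariant under both actions is the circle. Proposition 1(c) gives Assumption 2.1, and Assumption 2.2 holds with $M=10$, $r=1$.

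Here $\widehat f_\alpha$ is exactly average optimal for the noise distribution $\alpha\widehat\mu_n+(1-\alpha)\mathrm{Leb}$. By Corollary 1, consistency is therefore obtained by mixing $\widehat\mu_n$ with any vanishing uniform mass of larger order than $n^{-1}\log n$.

**Example 3.** (Lipschitz models depending on $n$) Let $X=S=\mathbb F_2^{2n}\times\mathbb F_2$, with points $x=(z,y)$ and uniform $\mu$. The distance between two points is $2^{-j}$, where $j$ is the first coordinate at which they differ. For $a\in\{0,1\}$ put
$$F(x,a,s)=\big((1-a)z,\,1_{\{z=0\}}\big)+s,\qquad c(x,a)=\tfrac12(a+4^{-n}y).$$
Then $\lambda=0$, and $F$ and $c$ are 1-Lipschitz in each variable. Nevertheless, with probability at least $1/4$, every policy from (1.2) has $\Delta\ge(1-2^{-n})/2$. This is checked at the end of Section 4.

## 4. THE PROOFS OF THE THEOREMS

### 4.1. Proof of Theorem 1

We truncate (1.3), in the spirit of [6], so that its solution depends weakly on each observation. This is uniform stability in the sense of [3], and it controls the sampling error at a fixed state.

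The main difficulty is to show that the truncation is inactive at all states the empirical process can reach. For $\tau$ beyond $\sqrt n$ there are too many such states for the usual stability inequalities. Step 4 overcomes this: each use of the optimality equation multiplies the order of an exponential moment by about $R$.

Put
$$\kappa:=\frac{\log n}{\log R}\ge1,\qquad \varepsilon:=\frac1\tau+\frac\tau n\ge\frac2{\sqrt n},$$
$$C_1:=16r\log M+48,\qquad B:=4(9D+e^{2C_1}+5)\kappa.$$

Since $\Delta\le1$, we may suppose that $K\Lambda\kappa\varepsilon\le1$. This gives $R\log R\ge K\Lambda$ and $\tau\ge K\Lambda\kappa$. Note that $\Lambda\ge3/4$ and $R\le n/\log n$. Taking $K$ large, we may therefore assume that $R$ and $n$ exceed any given constant depending on $D,M,r$, and that, for either choice of $\Lambda$,

$$\log N\le R,\qquad B\le\tau\le n. \tag{4.1}$$

Below, $C$ denotes constants depending only on $D,M,r$, and $\nu(v):=\int v\,d\nu$.

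*Step 1. The truncated equation.* Let $[t]_B:=\max\{-B,\min\{B,t\}\}$. For $g\in\mathbb R$, let $u_g$ be the fixed point of the monotone $\alpha$-contraction $u\mapsto[\widehat T_\alpha u-g]_B$. It depends continuously on $g$ in the supremum norm. It equals $B$ for $g\le-2B$ and $-B$ for $g\ge1+2B$.

From now on, $g$ is the least number with $\nu(u_g)\le0$, and $u:=u_g$. Both depend measurably on the data, and

$$u=[\widehat T_\alpha u-g]_B,\qquad \nu(u)=0. \tag{4.2}$$

Since $\sup u\ge0\ge\inf u$, equation (4.2) gives $\sup u\le1+\alpha\sup u-g$ and $\inf u\ge\alpha\inf u-g$. Hence $0\le g\le1$, and

$$|u(x)|\le|\widehat T_\alpha u(x)-g|\le1+\max_a\widehat P|u|(x,a). \tag{4.3}$$

Change one observation, and mark the new objects by primes. On functions bounded by $B$, the operator $\widehat T_\alpha$ changes by at most $2B/n$. By monotonicity, $u'_{g+2B/n}\le u_g$, so $g'\le g+2B/n$. The reverse bound follows by symmetry. Now (4.2) gives $\|u-u'\|_\infty\le\alpha\|u-u'\|_\infty+4B/n$, that is,

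$$\|u-u'\|_\infty\le\beta:=4B\tau/n. \tag{4.4}$$

*Step 2. The sampling error.* Define
$$\delta(x):=\max_a|\widehat Pu-Pu|(x,a),\qquad \Gamma:=M\|\delta\|_{L^r(\nu)}.$$
We claim that

$$E\Gamma\le C\Lambda B\varepsilon. \tag{4.5}$$

Fix $k$. Let $E_i$ denote integration in $\eta_i$, and put
$$u_i(x):=E_iu(x),\qquad Y_i:=u_i[F(k,\eta_i)]-Pu_i(k).$$
By (4.4), $(\widehat Pu-Pu)(k)$ differs from $\overline Y:=\frac1n\sum_iY_i$ by at most $2\beta$. Moreover, $|Y_i|\le2B$, $E_iY_i=0$, and changing $\eta_j$ with $j\ne i$ changes $Y_i$ by at most $2\beta$.

For functions of independent variables with these three properties, [4, Theorem 4] gives, with an absolute constant $C$,
$$(E|\overline Y|^q)^{1/q}\le C\big(q\beta\log n+B\sqrt{q/n}\big),\qquad q\ge2.$$
Take $q=\max\{2,r,\log N\}$. The maximum over actions costs a factor $N^{1/q}\le e$. Integrating in $x$ proves (4.5) with $\Lambda=\log n\log N$.

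For $r\le2$ we use the second moment argument of [5]. If $i\ne j$, then
$$EY_iY_j=E(Y_i-E_jY_i)(Y_j-E_iY_j)\le4\beta^2.$$
Thus $(E\delta(x)^2)^{1/2}\le\sqrt N\,(4\beta+2B/\sqrt n)$. This proves (4.5) with $\Lambda=\sqrt N$.

*Step 3. Use of communication.* Put $v:=T_\alpha u-g$, so that $|\widehat T_\alpha u-g-v|\le\delta$. By (4.3), the truncation in (4.2) changes its argument by at most 1. Hence $|u-v|\le1+\delta$.

Suppose that $\Gamma\le1$. Assumption 2.2 and (4.1) give
$$\|Tv-v-g\|_\infty\le\|Tv-Tu\|_\infty+\|Tu-T_\alpha u\|_\infty\le1+\Gamma+B/\tau\le3.$$
Assumption 2.1 then yields $\|v\|_{sp}\le7D$. Also $|\nu(v)|\le1+\nu(\delta)\le2$. Therefore $\|v\|_\infty\le9D\le B$, so $[v]_B=v$. We have shown that

$$\|v\|_\infty\le9D\quad\text{and}\quad|u-v|\le\delta\qquad\text{on }\{\Gamma\le1\}. \tag{4.6}$$

*Step 4. Exponential moments.* For $\theta>0$, define the random number
$$\psi(\theta):=\theta^{-1}\log\nu(e^{\theta|u|}).$$
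For $I\subset\{1,\dots,n\}$, let $\widehat P_I$ be the empirical operator built from $\{\eta_i:i\in I\}$.

**Lemma 1.** Let $b\ge1$ be an integer, and let $I$ be a fixed set with $|I|\ge rb$. Let $k\in\mathbb K$ be a measurable function of the observations outside $I$. Then
$$E\exp\Big\{b\theta\big[\widehat P_I|u|(k)-\psi(\theta)-2rb\beta\big]\Big\}\le M^{rb}.$$

*Proof.* The operator $\widehat P_I$ is the average of the operators corresponding to the $rb$-element subsets of $I$. By Jensen's inequality, we may assume that $|I|=rb$.

Define $u'$ and $\psi'$ by replacing the observations in $I$ with a fixed point of $S$. By (4.4), both $\|u-u'\|_\infty$ and $|\psi-\psi'|$ are at most $rb\beta$. So the expectation is at most
$$E\Big[e^{-b\theta\psi'(\theta)}\prod_{i\in I}\exp\Big\{\frac\theta r\,\big|u'[F(k,\eta_i)]\big|\Big\}\Big].$$
Condition on the observations outside $I$. The $rb$ factors are then independent, and by Assumption 2.2 each has mean at most $Me^{\theta\psi'(\theta)/r}$. $\square$

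Now take
$$b:=\lceil R\rceil,\qquad \ell:=\lceil4\kappa\rceil\le5\kappa,\qquad \theta_j:=b^jC_1/B.$$
For large $n$ we have $rb\le n$. Apply Lemma 1 with $I=\{1,\dots,n\}$ and $k=(x,a)$. Sum over $a$, integrate with respect to $\nu$, and use (4.3) and (4.1). This gives
$$E\exp\Big\{\theta_{j+1}\big[\psi(\theta_{j+1})-\psi(\theta_j)-1-2rb\beta\big]\Big\}\le NM^{rb}\le e^{b(1+r\log M)}.$$
By Markov's inequality, outside an event of probability at most $\sum_{j\ge0}e^{-(j+1)b}\le2e^{-b}$,

$$\psi(\theta_{j+1})-\psi(\theta_j)\le1+2rb\beta+\frac{r\log M+j+2}{\theta_j},\qquad 0\le j<\ell. \tag{4.7}$$

Let $\Omega_0$ be the event that (4.7) holds and $\Gamma\le1$. For large $R$ we have $2e^{-b}\le(R\log R)^{-1}\le\kappa\varepsilon$. Together with (4.5), this gives

$$\Pr(\Omega_0^c)\le C\Lambda\kappa\varepsilon. \tag{4.8}$$

On $\Omega_0$ we have $|u|\le9D+\delta$. Since $\theta_0\delta\le2C_1$, we also have $e^{\theta_0\delta}\le1+\theta_0e^{2C_1}\delta$. Hence $\psi(\theta_0)\le9D+e^{2C_1}$. Summing (4.7), and using $2rb\beta\le16rB/\log n$, we obtain

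$$\psi(\theta_\ell)\le(9D+e^{2C_1}+5\kappa)+\frac{80rB}{\log R}+\frac{(2r\log M+6)B}{C_1}\le\frac B4+\frac B8+\frac B8=\frac B2. \tag{4.9}$$

Note also that $\theta_\ell\ge R^{4\kappa}/B\ge n^3$.

*Step 5. The truncation is inactive.* Let $t_0:=\lceil2\tau\log n\rceil\le3n/R$, and fix $x\in X$. A path of the empirical process from $x$ of length $t\le t_0$ is specified by $t$ actions and $t$ indices of observations. Together with one further action, it determines a terminal pair $k$. There are at most $(nN)^{t_0+1}\le e^{2n^2}$ such specifications.

For each specification, let $I$ be the set of unused indices. Then $|I|\ge r$, and $k$ depends only on the observations outside $I$. Call $x$ *good* if every specification satisfies
$$\widehat P_I|u|(k)\le\psi(\theta_\ell)+2r\beta+1.$$
Let $Q$ be the random set of states that are not good. Lemma 1 with $b=1$ and the union bound give
$$\Pr(x\in Q)\le M^re^{2n^2-n^3}\le n^{-r}.$$
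Consequently,

$$E\,\nu(Q)^{1/r}\le1/n. \tag{4.10}$$

Suppose that $\Omega_0$ occurs and $x$ is good. By (4.9), every terminal pair satisfies
$$\widehat P|u|(k)\le3B/R+B/2+2r\beta+1\le B-1.$$
By (4.3), the truncation in (4.2) is inactive at all states reachable from $x$ within $t_0$ steps. At these states, $u+g\tau=\widehat T_\alpha(u+g\tau)$. Comparing this equation with (1.3) $t_0$ times, we get, for every immediate successor $y=F(x,a,\eta_i)$,

$$|u(y)+g\tau-\widehat V(y)|\le\alpha^{t_0}(B+\tau)\le2/n. \tag{4.11}$$

*Step 6. The stability index.* We work on $\Omega_0$ and put $\Gamma':=\Gamma+9D/\tau$. By (4.6) and Assumption 2.2, $|Pv-\alpha Pu|\le\Gamma'$. Therefore
$$c(x,a)+Pv(x,a)-v(x)\ge g-\Gamma',\qquad (x,a)\in\mathbb K.$$
Summing along process (1.1) gives $J(x,\pi)\ge g-\Gamma'$ for every $x$ and $\pi$.

At a good state, (4.11) shows that $\widehat f_\alpha(x)$ minimizes $c+\alpha Pu$ to within $2\delta(x)+4/n$. At any state, $c+Pv-v-g\le19D$. Hence, for all $x$ and $a=\widehat f_\alpha(x)$,
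$$c(x,a)+Pv(x,a)-v(x)\le g+\Gamma'+2\delta(x)+4/n+19D\,1_Q(x).$$
Sum this inequality along (1.1), and apply Assumption 2.2 to the conditional distribution of each $x_t$, $t\ge1$. Combined with the lower bound, this gives
$$\Delta(\widehat f_\alpha)\le4\Gamma+18D/\tau+4/n+19DM\,\nu(Q)^{1/r}\qquad\text{on }\Omega_0.$$
Inequality (2.1) now follows from (4.5), (4.8) and (4.10). $\square$

### 4.2. Proof of Theorem 2

The costly action 2 resets a hidden part of the state. Fresh noise erases all traces of the reset. In the empirical process, the traces reappear once each observation has been used both at an odd and at an even time.

The construction was suggested by the theory of word maps, in which a word containing some letter exactly once preserves uniform distributions, while other words need not (see [14]). No result of that theory is used.

*Step 1. The drift.* A *type* is a triple $\chi=(d,U_0,U_1)$, where $d\ge1$ and $U_0,U_1$ are invertible $d\times d$ matrices over $\mathbb F_2$. Let $\mathbb G$ be the compact group of arrays $z=(z(\chi,j))$. Here $\chi$ runs over all types, $j\ge1$, and $z(\chi,j)\in\mathbb F_2^d$.

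For $a=0,1$, let $\mathbf U_a$ multiply each block of type $\chi$ by the matrix $U_a$ of that type. These two maps preserve the Haar measure and the subgroup $\mathbb G_0$ of finitely supported arrays. Put $\mathbf U_2:=0$.

Let $\mathcal D$ be the set of $z$ for which there are a type $\chi$ and a nonzero row vector $\varphi$ with $\varphi z(\chi,j)=0$ for all large $j$. This set is Borel, has Haar measure zero, and satisfies $\mathcal D+\mathbb G_0=\mathcal D$.

Enumerate the scalar coordinates, so that $\mathbb G=\mathbb F_2^{\mathbb N}$. Define $\iota:\mathbb G\to\mathbb R/\mathbb Z$ and $\zeta:\mathbb R/\mathbb Z\to\mathbb G$ by
$$\iota(z):=\sum_{m\ge1}z_m2^{-m^2},\qquad \zeta(s)_m:=\lfloor2^{m^2}s\rfloor\bmod2.$$
The map $\zeta$ sends the Lebesgue measure to the Haar measure.

If the fractional part of $2^{m^2}s$ is less than $1-4^{-m}$, then adding $\iota(z)$ causes no carry into digit $m^2$. By the Borel–Cantelli lemma, for almost every $s$,

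$$\zeta(\iota(z)+s)\equiv z+\zeta(s)\pmod{\mathbb G_0}\qquad\text{for all }z. \tag{4.12}$$

Set
$$H(x,a):=\Big(\tfrac12\,1_{\mathcal D}(\zeta(x'')),\ \iota(\mathbf U_a\zeta(x''))\Big).$$

Fix observations $\eta_i=(\eta_i',\eta_i'')$ whose second coordinates satisfy (4.12), and put
$$y_i:=\zeta(\eta_i''),\qquad Z:=\frac1n\sum_i\cos2\pi\eta_i'.$$
We work on the event $Z\ge n^{-0.55}$. Its probability tends to $1/2$ by the central limit theorem.

The empirical process uses the observations $\eta_{w_t}$, where the indices $w_t$ are i.i.d. uniform. For $z_t:=\zeta(x_t'')$ we have

$$z_t\equiv\mathbf U_{a_t}z_{t-1}+y_{w_t}\pmod{\mathbb G_0}. \tag{4.13}$$

The conditional mean of $\cos2\pi x'_{t+1}$ is $-Z$ if $z_t\in\mathcal D$, and $Z$ otherwise. In Steps 2 and 3 we use the cost $\cos2\pi x'+1_{\{a=2\}}$, which has the same minimizing policies as $c$.

*Step 2. A reset is eventually detected.* Let $\pi^0$ use $a_1=2$ and $a_s=s\bmod2$ for $s\ge2$. We claim that $z_t\in\mathcal D$ whenever every index occurs among $w_1,\dots,w_t$ both at an odd and at an even time.

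Take the quotient of $\mathbb F_2^t$ by the span of the vectors $\sum_{s:w_s=i}e_s$, $1\le i\le n$. Identify it with the row space $\mathbb F_2^d$, and let $\varphi_s$ be the class of the basis vector $e_s$.

The spanning vectors have disjoint supports, and each support contains times of both parities. Hence the $\varphi_s$ with even $s$ are linearly independent, and so are those with odd $s$. In particular, $\varphi_t\ne0$, and there are invertible matrices $U_0,U_1$ such that
$$\varphi_sU_{s\bmod2}=\varphi_{s-1},\qquad 2\le s\le t.$$
For this type $\chi$ and all large $j$, equation (4.13) gives
$$\varphi_tz_t(\chi,j)=\sum_{s=1}^t\varphi_sy_{w_s}(\chi,j)=\sum_{i=1}^n\Big(\sum_{s:w_s=i}\varphi_s\Big)y_i(\chi,j)=0.$$
This proves the claim. Thus, under $\pi^0$ and from any initial state,

$$\Pr(z_t\notin\mathcal D)\le2n\,e^{-\lfloor t/2\rfloor/n}. \tag{4.14}$$

The right-hand side is at most $1/2$ for $t\ge t_1:=2\lceil n\log4n\rceil$.

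*Step 3. Almost every state requires a reset.* Let $\mathcal L$ be the set of initial states from which no empirical path using only actions 0 and 1 has $z_t\in\mathcal D$ for any $t\ge0$. This set is invariant under these two actions.

For fixed actions in $\{0,1\}$ and fixed indices, (4.13) shows that, modulo $\mathbb G_0$, $z_t$ is the image of $z_0$ under a map preserving the Haar measure. There are countably many such finite sequences. Hence $\mathcal L$ has full Lebesgue measure.

On $\mathcal L$ we have $H(x,2)=0$, so $\sigma:=1+\alpha\widehat P\widehat V(x,2)$ does not depend on $x\in\mathcal L$. Put
$$\omega:=\inf\{\alpha\widehat P\widehat V(x,a):x\in\mathcal L,\ a=0,1\}.$$
Since $\widehat V(x)\ge\cos2\pi x'+\min(\sigma,\omega)$ on $\mathcal L$, invariance gives

$$\omega\ge\alpha\,[Z+\min(\sigma,\omega)]. \tag{4.15}$$

Using $\pi^0$ and (4.14), we also obtain
$$\sigma\le1+\frac{\alpha Z}{1-\alpha}-\frac{\alpha^{t_1+1}Z}{1-\alpha}.$$
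If $1-\alpha\le1/(5n)$, then
$$\alpha^{t_1+1}Z\ge\Big(1-\frac1{5n}\Big)^{t_1+1}n^{-0.55}=n^{-0.95+o(1)}>1-\alpha$$
for all large $n$, uniformly in $\alpha$. Thus $\sigma<\alpha Z/(1-\alpha)$.

If $\omega\le\sigma$, then (4.15) would give $\omega\ge\alpha Z/(1-\alpha)>\sigma$, a contradiction. Therefore $\omega>\sigma$, and $\widehat f_\alpha=2$ on $\mathcal L$.

Now consider (1.2). Starting from zero, run undiscounted value iteration for the empirical process with the nonnegative cost
$$1_{\{a=2\}}+2Z\,1_{\{\zeta(x'')\notin\mathcal D\}}.$$
The iterates increase, and by (4.14) they are uniformly bounded. Since $A$ is finite, their limit $W$ solves the corresponding optimality equation. It follows that $\widehat h:=\cos2\pi x'+W$ solves (1.2) with $\widehat J=-Z$. Every bounded solution has this value of $\widehat J$, because it is the optimal average cost of the empirical process.

For any solution, define $\sigma$ and $\omega$ as above, with $\widehat h$ in place of $\alpha\widehat V$. The analogue of (4.15) is

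$$\omega\ge(Z-\widehat J)+\min(\sigma,\omega). \tag{4.16}$$

Since $Z-\widehat J>0$, again $\omega>\sigma$. So action 2 is the only minimizer on $\mathcal L$.

Finally, in the original process every stationary policy $f$ has $\Delta(f)=\frac13\mathrm{Leb}\{f=2\}$. This proves both assertions. $\square$

### 4.3. The remaining assertions

*Proof of Proposition 1.* (a) Condition (1.4) gives $\|Tv\|_{sp}\le1+\lambda\|v\|_{sp}$. Combine this with $\|v\|_{sp}\le\|Tv\|_{sp}+\|Tv-v\|_{sp}$.

(b) Let $\nu_j$ be the average of $p(\cdot|k)$ over a $2^{-j}$-net of $\mathbb K$ with $O(2^{jd})$ points, and put $\nu:=\sum_{j\ge1}2^{-j}\nu_j$. For every Borel set $Q$ and every $j\ge1$,
$$p(Q|k)\le C'\big(2^{-j}+2^{j(d+1)}\nu(Q)\big).$$
Minimizing in $j$ gives $p(Q|k)\le C''\nu(Q)^{1/(d+2)}$. If $v\ge0$ and $\|v\|_{L^{d+3}(\nu)}\le1$, then
$$Pv(k)\le1+C''\int_1^\infty t^{-(d+3)/(d+2)}\,dt<\infty.$$

(c) Changing the cost changes $\|Tv-v\|_{sp}$ by at most 2, so (i) holds for all costs once it holds for one. Assume (i), let $V=T_\alpha V$, and put $v:=\alpha V$. Then $Tv-v=(1-\alpha)V$ takes values in $[0,1]$, so $\|v\|_{sp}\le2D$. Hence $\|Tv-v\|_{sp}\to0$ as $\alpha\uparrow1$. The optimal average cost at every state lies between $\inf(Tv-v)$ and $\sup(Tv-v)$, and (ii) follows.

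If (iii) fails, a continuous cost equal to 0 on $X_0$ and to 1 on $X_1$ violates (ii).

Suppose that (i) fails, and write $T^0v:=\min_aPv(\cdot,a)$. Since $0\le Tv-T^0v\le1$, rescaling gives functions $v_j$ with infimum 0, supremum 1 and $\|T^0v_j-v_j\|_{sp}\to0$. The infimum of $T^0v_j-v_j$ is nonpositive and its supremum is nonnegative, so this function tends to zero uniformly.

The functions $T^0v_j$ are equicontinuous. Hence a subsequence of $v_j$ converges uniformly to a continuous $v=T^0v$ with minimum 0 and maximum 1. The sets $X_0=\{v=0\}$ and $X_1=\{v=1\}$ violate (iii). $\square$

*Proof of the corollaries.* For $\tau=n^\gamma$ with $\gamma<1$, the factor $\kappa$ is bounded. In general, $\kappa\tau/n=1/(R\log R)$. Also, $\kappa$ is bounded when $\tau\le\sqrt n$, and $\kappa/\tau=O(n^{-1/2}\log n)$ otherwise. This gives Corollary 1.

In Corollary 2, the proofs of Proposition 1(a) and (b) give constants $D,M,r$ that do not depend on the net, and $\log N=O(\log n)$. Theorem 1 therefore applies to the restricted model. By (1.4), its optimality equation has a solution $h$ with $\|h\|_{sp}\le(1-\lambda)^{-1}$; see [8]. Moving an action to a nearest point of the net changes $c+Ph$ by $O(1/n)$. Hence the restricted and unrestricted optimal average costs differ by $O(1/n)$. $\square$

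*Verification of Example 3.* Let $\mathcal V$ be the linear span of the $z$-components of the observations, so that $|\mathcal V|\le2^n$. Let $\widehat q$ be the mean of their last coordinates. The event $\widehat q>1/2$ has probability at least $1/4$, and we work on it.

In the empirical process, the conditional mean of the next $y$ is $1-\widehat q$ if $z=0$, and $\widehat q$ otherwise. Under action 0, the component $z$ walks irreducibly on a coset of $\mathcal V$. It visits zero with positive frequency on $\mathcal V$ and never on the other cosets. Action 1 moves it into $\mathcal V$.

Thus the optimal empirical average cost is a constant $\widehat J<4^{-n}\widehat q/2$. Since the model is finite, (1.2) is solvable [15, Chapter 9]. Apply the argument for (4.16) with $\mathcal L=\{z\notin\mathcal V\}$, with action 1 as the reset, and with $4^{-n}\widehat q/2$ in place of $Z$. It shows that action 1 is the only minimizer on $\mathcal L$.

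In the original process the states are uniform, and action 1 only adds the cost $1/2$. Since $\mathcal L$ has probability at least $1-2^{-n}$, we obtain $\Delta\ge(1-2^{-n})/2$. $\square$
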